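# Choosing Private Layers Against Grey-box Extraction: Random Search Has the Optimal Worst-Case Exponent Under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A grey-box language model keeps some of its $L$ decoder layers private and publishes the rest. Huang et al. (2024) asked for a smallest private set that resists extraction about as well as full privatization. We determine the worst-case cost of finding one.

First, we realize every nonconstant monotone family of resilient sets by a constructed pre-norm decoder on one-token prompts. Sets in the family withstand every attack within a given query budget. All other sets are broken by clipped stochastic gradient descent within the same budget.

Second, suppose that $k$ private layers suffice and the defender will accept $s\ge k$. Random search succeeds after about $Q=\binom Lk/\binom sk$ trials. Assume the randomized Strong Exponential Time Hypothesis (SETH). Then no algorithm succeeds in time $Q^{1-\delta}$, even with the weights in hand, provided $s\le(1-\delta)L$ and $Q$ grows regularly and exceeds a large power of $L$. In particular, the optimal exponential base for a $\beta$-approximation is $1+(\beta-1)^{\beta-1}/\beta^\beta$ for every rational $\beta\ge1$.

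## 1. Introduction

Grey-box deployment lets users customize part of a model while the vendor withholds the remainder. An attacker may then combine the public weights with queries to rebuild the model (Zanella-Béguelin et al., 2021). The vendor wants to prevent this while withholding as little as possible.

Huang et al. (2024) formulate this goal as a minimization problem over sets of layers. Their algorithm, EX-Priv, considers only prefixes, and it judges a prefix by the loss measured just after re-initializing it. The method works well on the pretrained models they test, and its successor SOLID keeps the same design (Huang et al., 2025). Neither method has an approximation guarantee. One might hope to obtain a guarantee by trying more sets, improving the score, or inspecting the weights. This leads to our question:

> *Can any method find a small resilient set faster than trying sets at random?*

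Under randomized SETH, we show that no method improves the worst-case exponent of random search.

The closest earlier result is due to Esmer et al. (2022; 2024). They found the optimal base for approximating a monotone minimization problem that is accessible only through a membership oracle. Their lower bound does not apply to a vendor, who can read the model. For explicit monotone formulas, SETH gives the matching bound for exact optimization (Cygan et al., 2016). We know of no earlier matching bound for an explicit problem at any ratio $\beta>1$.

We make three contributions. (1) We turn any monotone formula into a decoder whose resilient sets are the formula's satisfying assignments. On these decoders, every nonempty set passes the test of EX-Priv. (2) Under randomized SETH, we prove that random search has the optimal exponent throughout the parameter range in the abstract. The main new ingredient is a two-level random code whose decoding can be checked by a small monotone formula. (3) Under the same hypothesis, we derive the optimal base for every constant rational approximation ratio. For a large polynomial time budget, we derive the optimal ratio with its leading constant.

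## 2. Preliminaries

### 2.1. Security Threat: Extraction from Public Layers

**Victim Model.** A prompt is a uniformly random token $x\in[M]$, with correct answer $y_x\in\{\pm1\}$. The hidden state starts at $Ee_x\in\mathbb R^d$. Each of the $L$ decoder layers applies two residual branches of the form

$$h\leftarrow h+V\sigma(W\operatorname{norm}(h)),\qquad \operatorname{norm}(h)=h/\|h\|,\qquad V,W\in\mathbb R^{d\times d}.$$

In the first branch $\sigma$ is the identity, which is what self-attention computes on one token. In the second, $\sigma$ is ReLU. The logit is $f(x)=\langle a,\operatorname{norm}(h_L)\rangle$, and its sign is the prediction.

The embedding $E$ and the head $a$ are public. The layers in the privatization set $I\subseteq[L]$ are hidden.

Secrecy requires some uncertainty about the victim. An *instance* $\mathcal V$ therefore consists of a Boolean circuit that samples the answers and weights, a query budget $m$, and a step size $\gamma\le1$. Its size $|\mathcal V|$ is its description length plus $m$. Both parties know $\mathcal V$. Throughout, sampled victims answer every prompt correctly.

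**Attacks.** A *general attack* sees the public weights, adaptively requests the logits of at most $m$ prompts, and has unlimited computation.

The *fine-tuning attack* follows the three steps in Huang et al. (2024):

1. Label $m$ independent prompts with the victim's predictions.
2. Re-initialize the private layers from a fixed distribution with entries in $[-1,1]$.
3. Train all parameters by one pass of stochastic gradient descent on the logistic loss $\ell(y_xf(x))$, where $\ell(u)=\ln(1+e^{-u})$.

The step size is $\gamma$, and the gradient of each parameter tensor is clipped to Frobenius norm at most 1. The attack returns a uniformly random one of the iterates $0,\dots,m-1$.

### 2.2. Problem Formulation

Since the victim is always correct, the recovery ratio is the expected accuracy of the recovered model. Write $R_{\rm FT}(I)$ for the ratio under fine-tuning, and $R(I)$ for its supremum over general attacks.

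Fix $\varepsilon\in(0,1)$. Following Huang et al., call $I$ **resilient** if

$$R(I)\le(1+\varepsilon)R([L]).\tag{1}$$

Supersets of resilient sets are resilient. A *$\beta$-approximation* returns, with probability at least $2/3$, a resilient set at most $\beta$ times as large as the smallest one.

The *resilience score* $\mathrm{RS}(I)$ is the expected loss immediately after re-initialization. EX-Priv returns the shortest nonempty prefix with $\mathrm{RS}(I)\ge(1-\varepsilon)\mathrm{RS}([L])$.

Fix also a rational constant $0<\eta\le\min(\varepsilon,1-\varepsilon)/8$. We call $I$

- **protected** if $R(I)\le\frac12+\eta$;
- **broken** if $R_{\rm FT}(I)\ge1-\eta$.

Suppose that $[L]$ is protected. Negating an attack's predictions gives another attack, so both $R([L])$ and $R_{\rm FT}([L])$ are within $\eta$ of $\frac12$. Our choice of $\eta$ ensures

$$\tfrac12+\eta\le(1+\varepsilon)(\tfrac12-\eta),\qquad 1-\eta>(1+\varepsilon)(\tfrac12+\eta).$$

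Thus protected sets satisfy (1) and broken sets violate it, whether (1) is read with $R$ or with $R_{\rm FT}$. Our lower bounds apply to both readings.

*Randomized SETH* is the following conjecture (cf. Impagliazzo & Paturi, 2001). For every $\xi>0$ there is a $t$ such that $t$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\xi)n})$.

## 3. Methodology

### 3.1. Every Monotone Resilience Pattern Occurs

A *monotone formula* $F$ is a tree of AND and OR gates whose leaves carry variables from $p_1,\dots,p_L$. Its size $|F|$ is the number of leaves. We write $F(I)$ for its value when $p_l=1$ exactly for $l\in I$. Every nonconstant monotone Boolean function has such a formula.

**Theorem 1.** *From a monotone formula $F$ one can compute, in time polynomial in $|F|+L$, an $L$-layer instance of polynomial size such that the following statements hold for every $I\subseteq[L]$.*

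*(1) If $F(I)=1$, then $I$ is protected.*

*(2) If $F(I)=0$, then $I$ is broken.*

*(3) We have $|\mathrm{RS}(I)-\mathrm{RS}_0(I)|\le\eta/4$, where the function $\mathrm{RS}_0$ depends only on $L$, $|F|$ and $\eta$. If $I\neq\emptyset$, then $\mathrm{RS}(I)\ge(1-\varepsilon)\mathrm{RS}([L])$.*

**Remark 1:** Appendix B contains the proof. The layers store linear secret shares of the answers. When the public shares determine the answers, fine-tuning learns how to combine them. Otherwise they reveal almost nothing about any single answer. All weights have polynomial magnitude.

### 3.2. Random Search and a Matching Lower Bound

For $1\le k\le s<L$, the problem $\mathrm{Gap}(k,s)$ is to distinguish two kinds of instances:

- **Yes:** some set of at most $k$ layers is protected.
- **No:** every set of at most $s$ layers is broken.

A uniformly random $s$-set contains a fixed $k$-set with probability $1/Q$, where

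$$Q=\binom Lk\Big/\binom sk=\prod_{i=0}^{k-1}\frac{L-i}{s-i}.\tag{2}$$

**Theorem 2.** *(1) Random search solves $\mathrm{Gap}(k,s)$ with bounded error using $O(QL)$ simulated fine-tuning attacks.*

*(2) Assume randomized SETH. For every $\delta\in(0,\frac12)$ there is a $K$ with the following property. Let $k(L)$ and $s(L)$ be computable in time $O(L)$. Suppose that, for large $L$,*

$$k\le s\le(1-\delta)L\quad\text{and}\quad Q\ge L^K,$$

*and that $\log Q(L+1)/\log Q(L)\to1$. Then no bounded-error algorithm solves $\mathrm{Gap}(k,s)$ in time $O(Q^{1-\delta})$.*

*Statement (2) holds even for instances of size at most $Q^\delta$ that are supplied with a monotone formula of size at most $Q^\delta$ satisfying statements (1) and (2) of Theorem 1.*

**Remark 2:** Appendix C contains the proof. The algorithm may sample victims and examine their weights, gradients and activations. The supplied formula even lets it predict the outcome of an attack without running one. A perfect fine-tuning-free score would therefore leave the exponent unchanged.

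**Remark 3:** The theorem covers very small private sets. Let $k$ be a sufficiently large constant and $s=\lfloor\sqrt L\rfloor$. Then $Q=\Theta(L^{k/2})$. Under the hypothesis, finding even $\sqrt L$ adequate layers takes nearly this long, although $k$ layers suffice.

## 4. Consequences for Privatization Algorithms

**EX-Priv vs. the Optimum.** Apply Theorem 1 to $F=p_L$, with $L\ge2$. The last layer alone is protected, and every proper prefix is broken. EX-Priv returns the broken set $\{1\}$. Any rule that returns a resilient prefix must use $L$ times as many layers as necessary.

**Scores and Trial Attacks.** For algorithms that see only scores and recovery ratios, no hypothesis is needed.

**Corollary 1.** *For all $1\le k\le s<L$, there is a distribution over instances of size polynomial in $L$, each with a protected $k$-set, with the following property. Suppose an algorithm sees only values of $\mathrm{RS}$, $R$ and $R_{\rm FT}$, with adversarial additive error $\eta$. If it requests at most $q$ recovery ratios and any number of scores, it returns a resilient set of size at most $s$ with probability at most $(q+1)/Q$.*

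**Optimal Approximation Guarantees.** A *test* reveals whether a given set is resilient. In the next result, the upper bounds count tests. The lower bounds allow full access to the instance as well as tests at unit cost. Put

$$b(\beta)=1+\frac{(\beta-1)^{\beta-1}}{\beta^\beta},\qquad\text{with }0^0=1.$$

**Corollary 2.** *The upper bounds below are unconditional, and the lower bounds assume randomized SETH.*

*(1) For rational $\beta\ge1$, random search gives a $\beta$-approximation with $b(\beta)^LL^{O(1)}$ tests. For $1\le b'<b(\beta)$, no $\beta$-approximation runs in time $(b')^L|\mathcal V|^{O(1)}$.*

*(2) Fix a rational $\xi\in(0,1)$ and $c\ge1$, and let $K$ be a sufficiently large integer. For large $L$, random search achieves ratio $(1+\xi)L/(eK\ln L)$ with $L^K$ tests. No algorithm achieves ratio $(1-\xi)L/(eK\ln L)$ for all large $L$ in time $L^K|\mathcal V|^c$.*

*Table 1. The optimal base under randomized SETH, to three decimals.*

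| Ratio $\beta$ | 1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Base $b(\beta)$ | 2.000 | 1.385 | 1.250 | 1.148 | 1.082 |

Both corollaries are proved in Appendix D. The reduction passes through an explicit formula, so Corollary 2 also holds for finding a minimum-weight satisfying assignment of a monotone formula on $L$ variables. In that version, the formula size replaces $|\mathcal V|$.

## 5. Conclusion

Under randomized SETH, and in the range of Theorem 2, random search has the best worst-case exponent for choosing private layers. A better guarantee must use additional properties of the victim, such as how it was trained.

Our victims are constructed lookup models, and we make no claim that pretraining produces them. Their width is polynomial in $L$ in Corollary 2(2), and exponential with an arbitrarily small exponent in Corollary 2(1). The results do not conflict with the experiments of Huang et al. They also do not address their transition theorem, which concerns a different, attention-only model.

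## A. Related Work

### A.1. Selecting Important Layers

The optimization problem and the resilience score come from Huang et al. (2024). Zhang et al. (2024) observe empirically that the best partition of a network into shielded and exposed parts varies across models and datasets. Adolfi et al. (2025) prove hardness results for identifying and ablating important neurons. Those problems do not involve an attacker who retrains the model or reads the remaining weights.

### A.2. Monotone Minimization

The base $b(\beta)$ and its optimality for membership oracles are due to Esmer et al. (2022; 2024). Our upper bounds and the planted-set argument in Corollary 1 follow that line of work.

Umans (1999) and Dinur & Safra (2004) prove polynomial-time inapproximability for monotone circuits and formulas. Marx (2013) rules out fixed-parameter approximation under parameterized complexity assumptions. These results do not determine the exponent of the running time.

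Tight SETH bounds are known for exact covering problems (Pătraşcu & Williams, 2010; Cygan et al., 2016). They are also known for constant $k$ with a sublogarithmic approximation ratio (Karthik et al., 2019). Those results use depth-two formulas. We use deeper formulas and reach $s$ as large as $(1-\delta)L$.

### A.3. Techniques

We use the sharing scheme of Benaloh & Leichter (1988), over the integers as in Damgård & Thorbek (2006), and the regret bound of Zinkevich (2003).

Splitting SAT variables into blocks follows Pătraşcu & Williams (2010). Hashing inside a monotone formula is Marx's idea. The view of formulas as games is classical (cf. Karchmer & Wigderson, 1990), as is successive decoding of superposed codewords (Cover, 1972). The new step is the two-level code and its game in Appendix C, which keep the full exponent of $Q$ while opening only a small fraction of the blocks.

## B. Proof of Theorem 1

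We construct the victim, establish two lemmas, and then prove the three statements.

### B.1. Model Overview

Let $F'=F\wedge(p_1\vee\dots\vee p_L)$. It computes the same function as $F$, because $F(\emptyset)=0$. It has $S=|F|+L$ leaves. Let $\tau$ be the least power of two with $\tau\ge4S/\eta$.

**Shares.** To share $y\in\{\pm1\}$, give the root the value $y$ and proceed downward.

- An AND gate copies its value to every child.
- An OR gate gives each child except the last an independent uniform *mask* from $\{1,\dots,\tau\}$. The last child receives the gate's value minus the sum of these masks.

The leaf values form a vector $z(y,r)\in\mathbb Z^S$, which is linear in $(y,r)$, where $r$ lists the masks. There are fewer than $S$ masks. Each leaf value has magnitude at most $1+S\tau$, so $\|z\|\le Z:=2S^2\tau$.

Let $z_l$ keep the coordinates of $z$ at leaves labelled $p_l$ and set the others to zero. The public shares are $z^I=\sum_{l\notin I}z_l$.

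**Parameters.** Choose, in this order,

$$\mu=\frac{\eta}{52SZ^2},\qquad \gamma=\frac\eta3,\qquad m=\Big\lceil\frac{1600S}{\eta^4\mu^2}\Big\rceil,\qquad M=\Big\lceil\frac{2m}\eta\Big\rceil,$$

$$d=M+S,\qquad \Lambda=\frac{27L^2d^2(d+m)}{\mu^2}.$$

The quantities $1/\mu$, $m$, $d$ and $\Lambda$ are polynomial in $S$.

**Weights.** Independently for each $x\in[M]$, draw a uniform answer $y_x$ and its shares $z(x)$. Identify the last $S$ coordinates of $\mathbb R^d$ with the leaves, and let $\Pi$ project onto the first $M$ coordinates. Let $T_l$ have column $x$ equal to $z_l(x)$ for $x\in[M]$, and all other columns zero. Set:

- $Ee_x=\Lambda^2e_x$;
- all attention matrices to zero;
- $W=\Lambda\Pi$ and $V=\Lambda\mu T_l$ in the ReLU branch of layer $l$;
- $a=\lambda^0/\mu$, where $\lambda^0$ is the indicator of the $L$ added leaves.

Note that $\langle\lambda^0,z(x)\rangle=y_x$.

### B.2. Bounds on Shares and Hidden States

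**Lemma 1.** *If $F'(I)=0$, there is a $\lambda\in\{0,1\}^S$ with $\langle\lambda,z^I(y,r)\rangle=y$ for all $y,r$. If $F'(I)=1$, the laws of $z^I$ given $y=1$ and given $y=-1$ are within total variation distance $\eta/2$.*

*Proof.* The value at a false node is a sum of values at distinct public leaves below it. This follows by induction. A false leaf is public. At a false AND gate, use one false child. At a false OR gate, add all the children.

Now suppose the root is true. We build an integer vector $r^*$ by routing the value 1 through true nodes. An AND gate with value 1 passes it to all its children. An OR gate with value 1 passes it to one true child and passes 0 to the others. Gates with value 0 pass on 0.

The corresponding masks $r^*$ lie in $\{0,1\}$, and only private leaves receive 1. Hence $z^I(1,r^*)=0$, and linearity gives

$$z^I(1,r)=z^I(-1,r-2r^*).$$

The laws of $r$ and $r-2r^*$ are within total variation distance $2S/\tau\le\eta/2$. ∎

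Let $\theta^I$ denote the victim's weights with all private matrices replaced by zero.

**Lemma 2.** *Suppose the embedding and all branch matrices are within spectral distance $d+m$ of their values in $\theta^I$. Then, for every prompt $x$ and every $\lambda\in\{0,1\}^S$,*

$$\big|\mu^{-1}\langle\lambda,\operatorname{norm}(h_L)\rangle-\langle\lambda,z^I(x)\rangle\big|\le\eta/4.$$

*Proof.* Divide the embedding and hidden states by $\Lambda^2$, and the branch matrices by $\Lambda$. By positive homogeneity, the normalized states do not change. Every matrix is now within $\zeta=(d+m)/\Lambda$ of its reference value. Put $\nu=\mu Z\le1/10$. Then $27L^2d^2\zeta=\mu^2\le\nu^2$.

The reference matrices satisfy $\|W\|\le1$ and $\|V\|\le\mu Z\sqrt M\le d$. On a unit input, an actual branch therefore differs from its reference branch by at most

$$\zeta(1+\zeta)+d\zeta\le3d\zeta.$$

Reference branches write only to the last $S$ coordinates. Thus every intermediate state $h$ satisfies $\|\Pi h-e_x\|\le9Ld\zeta$, and in particular $\|h\|\ge\frac12$.

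Let $\rho_l$ be the norm of the state entering the ReLU branch of layer $l$. If $l$ is public, the reference branch maps this state to within $18Ld^2\zeta$ of $\mu z_l(x)/\rho_l$. Every intermediate state therefore has the form

$$h=e_x+\mu\sum_l\frac{z_l(x)}{\rho_l}+w,\qquad\|w\|\le27L^2d^2\zeta\le\nu^2,$$

where the sum runs over the completed public layers.

The vectors $z_l(x)$ have disjoint supports, so the middle term has norm at most $2\nu$. Hence every state has norm within $3\nu$ of 1. For $\nu\le1/10$, this gives

$$\big|(\rho_l\|h_L\|)^{-1}-1\big|\le11\nu.$$

The last $S$ coordinates of $\operatorname{norm}(h_L)$ are thus within $11\nu^2+2\nu^2$ of $\mu z^I(x)$. The claimed error is at most $13\nu^2\sqrt S/\mu\le\eta/4$. ∎

### B.3. Completing the Proof

Lemma 2 with $I=\emptyset$ and $\lambda=\lambda^0$ shows that the victim is always correct.

**Statement (1).** The victim's logit on $x$ depends only on the answer and masks of $x$. Strengthen the attacker by revealing these whenever it queries $x$.

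The public weights are a function of the public shares. Given those shares, the data of different prompts remain independent. For an unqueried $x$, the posterior of $y_x$ is therefore its posterior given $z^I(x)$ alone. By Lemma 1, the larger of its two posterior probabilities has expectation at most $\frac12+\frac\eta4$. Counting all queried prompts as correct, we obtain

$$R(I)\le\frac12+\frac\eta4+\frac mM\le\frac12+\eta.$$

**Statement (2).** A re-initialized matrix has spectral norm at most $d$, and each training step moves it by at most 1. The same step bound holds for the public matrices. Lemma 2 therefore applies throughout training.

Let $x_t$ be the prompt used at step $t$, and let $\psi_t$ be its normalized final state under the current weights. The function $\ell_t(a)=\ell(y_{x_t}\langle a,\psi_t\rangle)$ is convex, with gradient norm at most 1. Clipping does not affect the head, so $a_{t+1}=a_t-\gamma\nabla\ell_t(a_t)$. For every $a^*$, expanding the square gives

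$$\ell_t(a_t)-\ell_t(a^*)\le\frac{\|a_t-a^*\|^2-\|a_{t+1}-a^*\|^2}{2\gamma}+\frac\gamma2.\tag{3}$$

Take $a^*=12\lambda/(\eta\mu)$, with $\lambda$ from Lemma 1. Lemma 2 gives $y_{x_t}\langle a^*,\psi_t\rangle\ge6/\eta$, so $\ell_t(a^*)\le e^{-6/\eta}\le\eta/6$. Also $\|a_0-a^*\|\le13\sqrt S/(\eta\mu)$. Summing (3) yields

$$\frac1m\sum_{t=0}^{m-1}\ell_t(a_t)\le\frac\eta6+\frac{169S}{2\gamma m\eta^2\mu^2}+\frac\eta6\le\frac\eta2.$$

The prompt $x_t$ is independent of iterate $t$, and a wrong prediction has loss at least $\ln2>\frac12$. The returned model thus has expected error at most $\eta$.

**Statement (3).** Put $u_I=\langle\lambda^0,z^I\rangle$ and $\mathrm{RS}_0(I)=\mathbb E\,\ell(yu_I)$. This function depends only on $L$ and $\tau$. Since $\ell$ is 1-Lipschitz, Lemma 2 gives $|\mathrm{RS}(I)-\mathrm{RS}_0(I)|\le\eta/4$. Also $\mathrm{RS}_0([L])=\ln2$.

For $I\ne\emptyset$, apply the proof of Lemma 1 to the added OR gate. The two conditional laws of $u_I$ given $y$ then have a common part of mass at least $1-\eta/2$. Since $\ell\ge0$ and $\ell(u)+\ell(-u)\ge2\ln2$, we get $\mathrm{RS}_0(I)\ge(1-\eta/2)\ln2$. Therefore

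$$\mathrm{RS}(I)\ge\mathrm{RS}([L])-\eta\ge(1-\varepsilon)\mathrm{RS}([L]).$$

The last step uses $\mathrm{RS}([L])\ge\frac12$. ∎

## C. Proof of Theorem 2

The lower bound rests on the following reduction. Here $|\Phi|\ge1$ is the number of clauses of a CNF formula $\Phi$.

**Proposition 1.** *For every $\delta\in(0,\frac12)$ there is a $K$ such that the following holds whenever $k\le s\le(1-\delta)L$ and $Q\ge L^K$. A randomized algorithm maps any CNF $\Phi$ with at most $(1-\delta)\log_2Q$ variables to a monotone formula $F$ on $p_1,\dots,p_L$ of size at most $|\Phi|Q^\delta$. Its running time is polynomial in $|\Phi|Q^\delta$, with an absolute exponent. With probability $1-o(1)$ as $L\to\infty$:*

- *if $\Phi$ is satisfiable, then $F(I)=1$ for some $I$ with $|I|\le k$;*
- *if $\Phi$ is unsatisfiable, then $F(I)=0$ for every $I$ with $|I|\le s$.*

### C.1. A Two-Level Code

Let $G\ge1/\delta$ be a large integer constant. We will take $K\ge G^2$. Since $L^K\le Q\le L^k$, the integer $D=\lfloor k/G^2\rfloor$ is positive.

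We use $G^2$ *blocks*, divided in order into $G$ *stages* of $G$ blocks each. Each block will be encoded by $D$ layers. For block $j$, put

$$u_j=(j-1)D,\qquad v_j=(\lceil j/G\rceil-1)GD.$$

These count the layers used by earlier blocks and by earlier stages, respectively. We have

$$0\le u_j-v_j<GD\le k/G\le L-s,$$

so $L-u_j\ge s-v_j\ge D$. Define

$$n_j=\left\lfloor\log_2\frac{\binom{L-u_j}D}{\binom{s-v_j}D}\right\rfloor\ge0,\qquad c_j=\left\lceil\frac{2L\binom LD}{\binom{L-u_j}D}\right\rceil.$$

For each *label* in $\{0,1\}^{n_j}$, codebook $j$ has $c_j$ *entries* carrying that label. Each entry is an independent uniform $D$-subset of $[L]$. Number the entries $1,\dots,N_j$. Then

$$N_j=2^{n_j}c_j\le3L\binom LD\Big/\binom{s-v_j}D.\tag{4}$$

**Lemma 3.** *With probability $1-o(1)$, every codebook $j$ has the following properties.*

*(1) For each label and each $U\subseteq[L]$ of size $u_j$, some entry with that label is disjoint from $U$.*

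*(2) For each $J\subseteq[L]$ of size at most $s-v_j$, there is a positive integer $q\le36L^3$ such that the entries contained in $J$ have distinct numbers modulo $q$.*

*Proof.* For a fixed label and a fixed $U$, statement (1) fails with probability at most $e^{-2L}$. There are at most $4^L$ such pairs.

For a fixed $J$, let $X$ count the entries contained in $J$. It is a sum of independent indicators, and (4) gives $\mathbb EX\le3L$. Hence $\mathbb E2^X\le e^{3L}$ and $\Pr(X\ge6L)\le e^{3L}2^{-6L}$. A union bound shows that (1) holds and all these counts are below $6L$, except with probability

$$G^2\big((4/e^2)^L+(e^3/32)^L\big)=o(1).$$

For $L\ge4$, entry numbers are at most $3L2^L\le4^L$. The product of the positive differences among fewer than $6L$ such numbers is below $2^{36L^3}$. If each $q\le36L^3$ divided some difference, this product would be divisible by $\operatorname{lcm}(1,\dots,36L^3)$. That is impossible, since $\operatorname{lcm}(1,\dots,B)\ge2^B$ for $B\ge7$ (Nair, 1982). ∎

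The next lemma shows that the code carries almost $\log_2Q$ bits, while each codebook is small. Its implied constants are absolute.

**Lemma 4.** *Put $\omega=(\ln G)/(\delta G)$ and $N=\max_jN_j$. Then*

$$2^{\sum_jn_j}\ge Q^{1-O(\omega)}L^{-O(G^2)},\qquad N^{G+2}\le Q^{O(\omega)}L^{O(G)}.$$

*Proof.* By (2),

$$Q\ge(L/s)^k\ge e^{\delta k}.\tag{5}$$

Put $\Delta=GD\le k/G$ and $k'=G^2D$. Since $s-v_j\le s+\Delta-u_j$,

$$2^{\sum_jn_j}\ge2^{-G^2}\prod_{i=0}^{k'-1}\frac{L-i}{s+\Delta-i}.$$

Compare this product with (2). It omits fewer than $G^2$ factors, each at most $L$. The larger denominators cost a further factor of

$$\prod_{i=0}^{k'-1}\Big(1+\frac{\Delta}{s-i}\Big)\le\prod_{i=0}^{k-1}\Big(1+\frac{\Delta}{k-i}\Big)=\binom{k+\Delta}{\Delta}\le\big(e(G+1)\big)^{k/G}.$$

The last step uses $\binom{k+\Delta}\Delta\le(e(1+k/\Delta))^\Delta$, whose right side increases with $\Delta$. By (5), this cost is $Q^{O(\omega)}$, which proves the first bound.

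For the second bound, $v_j\le(1-1/G)k$ implies $s-v_j\ge s/G$. Apply $(n/D)^D\le\binom nD\le(en/D)^D$ to (4). This gives

$$N\le3L\,(eGL/s)^{k/G^2}.$$

Raise both sides to the power $G+2$ and use (5). ∎

### C.2. A Game That Checks the Code

Suppose $\Phi$ has at most $\sum_jn_j$ variables. Add unused variables if necessary, and assign $n_j$ variables to block $j$. A label in codebook $j$ is now an assignment to those variables.

Given $I\subseteq[L]$, a Prover and a Refuter play the following game.

1. For $j=1,\dots,G^2$ in order, the Refuter announces a modulus $q_j\le36L^3$. The Prover replies with a residue $b_j$ modulo $q_j$.
2. The Refuter names a clause. The Prover chooses a block and opens it with an entry whose label makes a literal of that clause true.
3. In each of $G+1$ rounds, the Refuter names a block and the Prover opens it.
4. The Refuter names a layer $l$ in any opened entry. The Prover wins exactly when $l\in I$.

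To *open* block $j$ is to name an entry of codebook $j$ whose number is congruent to $b_j$ modulo $q_j$. The entry must be disjoint from every entry already opened for a different block. A block may be opened more than once. The Prover loses if she has no legal move.

**Lemma 5.** *Assume the properties in Lemma 3. If $\Phi$ is satisfiable, the Prover has a winning strategy for some $I$ with $|I|\le k$. If $\Phi$ is unsatisfiable, the Refuter has a winning strategy for every $I$ with $|I|\le s$.*

*Proof.* Suppose $\Phi$ is satisfiable. Using Lemma 3(1) block by block, choose pairwise disjoint entries whose labels form a satisfying assignment. Their union $I$ has size $G^2D\le k$. The Prover announces the residues of these entries and always opens them. In Step 2 she chooses a block that satisfies the named clause. She wins.

Now suppose $\Phi$ is unsatisfiable and $|I|\le s$.

*Decoding.* During Step 1, the Refuter tries to build pairwise disjoint entries $\hat e_1,\hat e_2,\ldots$ contained in $I$. On reaching block $j$, he obtains $J_j$ from $I$ by removing the entries decoded in earlier stages. Thus $|J_j|\le s-v_j$.

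Call the entries of codebook $j$ contained in $J_j$ its *candidates*. By Lemma 3(2), he can announce a modulus that separates them. At most one candidate matches the Prover's residue. If one does, call it $\hat e_j$. Decoding ends in one of three ways:

- (a) No candidate matches at some block $j$.
- (b) Some $\hat e_j$ meets an earlier $\hat e_i$.
- (c) All $G^2$ entries are decoded and are pairwise disjoint.

After (a) or (b), he announces the remaining moduli arbitrarily.

For a block $j$ reached by this procedure, call an opening *false* if $\hat e_j$ does not exist or the opened entry is not $\hat e_j$. Every opening matches the announced residue. Hence a false opening is not a candidate.

*Forcing a false opening.* In case (a), the Refuter names any clause and then requests block $j$.

In case (b), he names any clause and requests blocks $i$ and $j$. The two answers must be disjoint, so at least one is false.

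In case (c), the decoded labels form an assignment, and he names a clause that it violates. The Prover's opening in Step 2 satisfies that clause, so it is false.

*Descending through the stages.* Let $e$ be a false opening of block $j$. It contains a layer $l\notin J_j$. If $l\notin I$, the Refuter makes his remaining requests arbitrarily and wins by naming $l$.

Otherwise, $l\in\hat e_i$ for a block $i$ in an earlier stage. He requests block $i$. The answer must avoid $e$, so it is another false opening, now in a strictly earlier stage.

In the first stage $J_j=I$, so the descent ends after at most $G-1$ requests. Together with at most two initial requests, this fits within Step 3. ∎

### C.3. Proof of Proposition 1

The legal moves do not depend on $I$. In the game tree, put an OR gate at each Prover node and an AND gate at each Refuter node. Label a play ending with layer $l$ by $p_l$, and a position where the Prover cannot move by 0. By backward induction, the tree evaluates to 1 exactly when the Prover has a winning strategy.

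Take the OR of this tree with $p_1\wedge\dots\wedge p_L$ and simplify away the zeros. The result is a monotone formula $F$. The added term is false on every set of size at most $s$.

By Lemma 4 and $G^2\le L$,

$$|F|\le(36L^3)^{2G^2}\,|\Phi|\,(G^2N)^{G+2}L+L\le|\Phi|\,L^{O(G^2)}Q^{O(\omega)}.$$

First choose $G$ so that the $O(\omega)$ exponents here and in Lemma 4 are at most $\delta/2$. Then choose $K$ so that the factors $L^{O(G^2)}$ are at most $Q^{\delta/2}$. We obtain

$$|F|\le|\Phi|Q^\delta,\qquad\sum_jn_j\ge(1-\delta)\log_2Q.$$

The variables of $\Phi$ therefore fit into the blocks. The codebooks and the tree can be written down in time polynomial in $|\Phi|Q^\delta$. Lemmas 3 and 5 give the two conclusions. ∎

### C.4. Completing the Proof

**Statement (1).** Draw $\lceil2Q\rceil$ uniform $s$-sets. Estimate $R_{\rm FT}$ for each from $O(L)$ independent simulated attacks, each evaluated on a fresh prompt. Answer Yes if some estimate is below $3/4$.

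In a Yes instance, some sampled set contains a protected set with probability at least $1-e^{-2}$. That sampled set has $R_{\rm FT}\le9/16$. In a No instance, every sampled set has $R_{\rm FT}\ge15/16$. Since $Q\le2^L$, Hoeffding's inequality and a union bound make the total error less than $1/3$.

**Statement (2).** Apply Proposition 1 with $\delta'=\delta/C$, for a sufficiently large absolute constant $C\ge2$. Take its $K$, enlarged to at least 10. Suppose that the excluded algorithm exists.

Fix any $t$. Given a $t$-CNF $\Phi$ on $n$ variables, remove repeated clauses, so that $|\Phi|=O(n^t)$. Find the least $L$, beyond a fixed threshold, with $(1-\delta')\log_2Q\ge n$. This takes time $O(L^5)=O(Q^{1/2})$. The growth assumption gives

$$\log_2Q=(1+o(1))\frac n{1-\delta'}.$$

In particular, $|\Phi|\le Q^{\delta'}$ for large $n$.

Apply Proposition 1 and then Theorem 1. Both constructions have absolute polynomial exponents. For large $C$ and $n$, the construction time and the sizes of the formula and instance are therefore at most $Q^\delta$. With probability $1-o(1)$, the result is a Yes instance if $\Phi$ is satisfiable and a No instance otherwise.

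After a constant number of repetitions, we decide $\Phi$ with bounded error in time

$$O(Q^{1-\delta})=O\big(2^{(1-\delta/2)n}\big),$$

because $(1-\delta)/(1-\delta')<1-\delta/2$. The exponent does not depend on $t$. This contradicts randomized SETH. ∎

## D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

Choose a uniform $k$-set $T$, and let $F_T(I)=1$ exactly when $T\subseteq I$ or $|I|>s$. Majority has monotone formulas of polynomial size (Valiant, 1984), and fixing inputs gives such formulas for every threshold. The formulas $F_T$ can thus be taken to have a common polynomial size. Apply Theorem 1 to them.

Answer score requests by $\mathrm{RS}_0$, which does not depend on $T$. Answer ratio requests by $\frac12$ when $F_T(I)=1$, and by 1 otherwise. All these answers have error at most $\eta$.

Fix the algorithm's random choices, and consider the run in which every set of size at most $s$ is reported as broken. This run determines at most $q+1$ sets of size at most $s$, counting the output. The real run can succeed only if one of them contains $T$. Each does so with probability at most $1/Q$. ∎

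### D.2. Proof of Corollary 2

On the instances of Theorem 2, an algorithm that returns a resilient set of size at most $s$ whenever the optimum is at most $k$ solves $\mathrm{Gap}(k,s)$. It suffices to compare the output size with $s$. Tests can be simulated by evaluating the supplied formula. A running time of $T|\mathcal V|^c$ with unit-cost tests thus becomes $O(TQ^{(c+2)\delta})$.

**Statement (1).** Put $\chi=\beta^\beta/(\beta-1)^{\beta-1}\ge\beta$. For $s=\lfloor\beta k\rfloor$, Stirling's formula shows that $\binom sk$ and $\chi^k$ agree up to a polynomial factor. Hence $Q$ and $\binom Lk\chi^{-k}$ agree up to a factor $L^{O(1)}$. Moreover,

$$\sum_{k=0}^L\binom Lk\chi^{-k}=b(\beta)^L.\tag{6}$$

For each $k\ge0$ with $s<L$, test $\lceil2Q\rceil$ random $s$-sets. Return the smallest resilient set found, or $[L]$ if none is found. This is a $\beta$-approximation with probability at least $1-e^{-2}$, and (6) bounds the number of tests.

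For the lower bound, take $k=\lfloor L/(1+\chi)\rfloor$. The corresponding term in (6) is within a polynomial factor of the sum, so $Q=b(\beta)^{L+o(L)}$. Also $s/L\to\beta/(1+\chi)<1$. For small enough $\delta$ and large $L$,

$$(b')^LQ^{(c+2)\delta}\le Q^{1-\delta},$$

which contradicts Theorem 2.

**Statement (2).** Test $L^{K-1}$ random sets of each size $0,\dots,L-1$, again using $[L]$ as a fallback. An empty optimum is always found. If the optimum has size $k\ge1$, put

$$q=L^{K-2},\qquad s=k+\lceil Lq^{-1/k}\rceil.$$

If $s\ge L$, the output has size at most $s$ automatically. Otherwise $Q\le(L/(s-k))^k\le q$, so the output has size at most $s$ with probability at least $1-e^{-L}$. Since $ue^{-u}\le1/e$,

$$\frac sk\le2+\frac{Lq^{-1/k}}k\le2+\frac{L}{e(K-2)\ln L}.$$

This proves the upper bound for large $K$ and $L$.

For the lower bound, put $K'=K/(1-\xi/2)$, and take integers $k=K'\ln L+O(1)$ and $s=L/e+O(1)$. Then

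$$Q=L^{K'+o(1)},\qquad\frac sk=(1-\xi/2+o(1))\frac{L}{eK\ln L}.$$

The excluded algorithm would therefore solve $\mathrm{Gap}(k,s)$ in time $Q^{1-\xi/2+(c+2)\delta+o(1)}$. Choose $\delta$ with $(c+3)\delta<\xi/2$, and take $K$ larger than the constant that Theorem 2 provides for this $\delta$. This contradicts Theorem 2. ∎
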